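# How high must an HG learner count? Error bounds when only the winners' violations are bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Magri (2015) proves that the truncated Perceptron converges in Harmonic Grammar (HG) when violation differences are bounded. This paper assumes only that each winner violates each of the $n$ constraints at most $K$ times. The truncated Perceptron can then err forever on one consistent tableau. Capping the differences at $c$, in both the check and the update, restores convergence on all consistent data exactly when $c\ge s_n-K$. Here $s_n$ is a Sylvester number ($2,3,7,43,\dots$ for $K=1$). With the least such cap, the worst-case number of errors is doubly exponential in $n$. For $n\ge3$, every learner that holds non-negative weights and sees only winner/loser comparisons makes $\Omega(2^n\log(K+1))$ errors on some tableau. A learner with memory matches this bound up to a factor $O(n)$.

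*Keywords: Harmonic Grammar, error-driven learning, truncated Perceptron, lower bounds, Sylvester's sequence*

## 1 Introduction

An error-driven HG learner holds one weight per constraint and revises the weights whenever an intended winner fails to beat a competitor. The weights must be non-negative. Magri (2015) enforces this by truncating the Perceptron's updates, and shows that the classical guarantees survive. Sign-constrained Perceptrons were studied earlier by Amit, Wong, and Campbell (1989).

Each of Magri's six theorems assumes bounded violation differences. This assumption has two halves. A *lower* bound on the differences is a condition on the winners, and any finite lexicon satisfies it. An *upper* bound is a condition on the losers, and it fails for a single word as soon as candidates may contain any amount of epenthesis. This paper asks how far the convergence theory extends when the second half is dropped.

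Section 2 fixes the setting: $n$ constraints, consistent data, and integer violation differences no smaller than $-K$. Section 3 shows that the truncated Perceptron need not converge. It then determines the exact worst-case margin, and the exact point at which the learner may stop counting violations. Section 4 turns to all learners that hold non-negative weights and see only winner/loser comparisons. For $n\ge 3$, their optimal worst-case number of errors is $2^{n+O(\log n)}\log(K+1)$. Non-negativity is what makes this number finite: with signed targets, no such bound exists for four constraints.

Earlier efficiency results differ in scope. Magri (2016) shows that Perceptron learning in HG can be very slow, but that result concerns one algorithm. When all differences lie in $[-K,K]$, weights of size $(nK)^{O(n)}$ suffice (see Håstad 1994 for tightness on Boolean inputs), and other learners make only $O(n^2\log(nK))$ errors (Maass and Turán 1994). In Optimality Theory, $n(n-1)/2$ errors suffice whatever the violation counts (Tesar and Smolensky 1998). The exponential lower bound proved here allows the learner unlimited memory and computation.

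The arithmetic tool behind the upper bounds is not new. It is the sharp form of a lemma of Hensley (1983) on lattice simplices, due to Averkov, Krümpelmann, and Nill (2015) and Ambro (2016). Appendix A.2 proves the version needed.

## 2 The truncated Perceptron HG learner

This section recalls the learner and states the weakened assumption.

### 2.1 Data and errors

The *penalty* of a candidate is the weighted sum of its violations. A candidate is *optimal* if no candidate for the same underlying form has a smaller penalty.

A winner/loser comparison is represented by an *elementary weighting condition* (EWC). This is the vector $a\in\mathbb Z^n$ of the loser's violations minus the winner's. A weight vector $\theta$ is *consistent* with $a$ if $\langle\theta,a\rangle>0$, and makes an *error* on $a$ otherwise.

A *training set* $A$ is a non-empty, possibly infinite, set of EWCs. It is *consistent* if a single $\theta\ge0$ is consistent with all its members. Vector inequalities are componentwise, $e_i$ is the $i$th unit vector, and $\mathbf 1=(1,\dots,1)$.

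### 2.2 Reweighing and convergence

The truncated Perceptron starts from $\theta=0$. After an error on $a$, it sets

$$\theta_k\leftarrow\begin{cases}\theta_k+a_k&\text{if }\theta_k+a_k\ge0,\\ \theta_k&\text{otherwise.}\end{cases}\tag{1}$$

A variant sets $\theta_k$ to zero in the second case. All results below hold for both versions.

A learner *converges* on $A$ if it makes finitely many errors on every sequence drawn from $A$. Magri's Theorem 2 guarantees convergence for finite consistent $A$. Its error bound is the squared ratio of the radius $\max_{a\in A}\|a\|_2$ to the margin of $A\cup\{e_1,\dots,e_n\}$.

### 2.3 Bounded winners

Fix an integer $K\ge1$. Call $A$ *$K$-bounded below* if

$$a_k\ge-K\quad\text{for all }a\in A\text{ and all }k.\tag{2}$$

This holds if no winner violates any constraint more than $K$ times. Conversely, any such $A$ comes from one tableau, whose winner has violation vector $K\mathbf 1$ and whose losers have violation vectors $a+K\mathbf 1$. The radius may be infinite.

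## 3 The truncated Perceptron with unbounded losers

This section shows that rule (1) can fail under assumption (2), and determines what a repair by capping requires.

### 3.1 The problem of long losers

Take the underlying form /ta/, with all strings over {t, a} as candidates. FAITH assigns one violation to every candidate other than [ta]. NOC assigns one violation per consonant, and NOV one per vowel. The intended winner is [ta].

A loser with $i$ consonants and $j$ vowels yields the EWC $(1,i-1,j-1)$. The training set is thus 1-bounded below and consistent with the weights $(3,1,1)$.

**Theorem 1** *On this tableau, the truncated Perceptron has a run with infinitely many errors. In that run, every loser is optimal under the current weights, and the $t$th loser has at most $8t$ segments.*

The proof is in Appendix A.1. Whenever a markedness weight reaches zero, arbitrarily long candidates become optimal. One of them pushes that weight so high that the other markedness weight falls to zero before FAITH catches up.

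Choosing an optimal loser is the procedure suggested in Magri's footnote 1. This particular run can be avoided by discarding harmonically bounded losers. The next example has no such losers.

### 3.2 Sketch of the analysis on a concrete example

An obvious repair is to stop counting violations beyond some point. The following tableau shows that the point cannot be low.

| | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|
| winner | 1 | 1 | 1 |
| loser 1 | 2 | 0 | 0 |
| loser 2 | 0 | 3 | 0 |
| loser 3 | 0 | 0 | 7 |

The winner wins exactly when the three constraints carry more than $1/2$, $1/3$ and $1/7$ of the total weight. Only $1/42$ is left to spare, and the smallest consistent integer weights are $(21,14,6)$. A learner that records seven violations as six finds the data inconsistent, because $1/2+1/3+1/6=1$.

To generalize the example, define the *Sylvester numbers* $s_j$ and their products $P_j$ by

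$$P_0=1,\qquad s_j=KP_{j-1}+1,\qquad P_j=s_1\cdots s_j.\tag{3}$$

Induction on $j$ gives

$$\sum_{i=1}^j\frac1{s_i}=\frac1K-\frac1{KP_j}=\frac1K-\frac1{s_{j+1}-1}.\tag{4}$$

Since $P_{j+1}\ge P_j^2$ and $s_{j+1}\le s_j^2$, we also have

$$(K+1)^{2^{j-1}}\le P_j\le KP_j<(K+1)^{2^j}\qquad(j\ge1).\tag{5}$$

The *Sylvester tableau* is the training set $S=\{s_ie_i-K\mathbf 1:1\le i\le n\}$. It turns out to be the worst case both for the size of the weights and for the need to count.

### 3.3 The worst-case margin

Let $w(A)$ be the least total weight $\|\theta\|_1$ of a vector $\theta\ge0$ such that $\langle\theta,a\rangle\ge1$ for all $a\in A$. Thus $1/w(A)$ is the margin of $A$ for non-negative weights that sum to one.

**Theorem 2** *Every consistent training set $A$ that is $K$-bounded below satisfies*

$$w(A)\le W:=\frac{P_n-1}{K}.\tag{6}$$

*The Sylvester tableau is consistent and attains equality.*

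The proof is in Appendix A.3. Consistency alone therefore guarantees a margin that depends only on $n$ and $K$.

### 3.4 Convergence of the capped learner

Theorem 2 leads to an error bound that is linear in the largest violation difference.

**Theorem 3** *Train the truncated Perceptron on a consistent set that is $K$-bounded below. If its first $T$ errors are on EWCs whose entries are at most $g\ge0$, then*

$$T\le2nKW^2(K+2g).\tag{7}$$

A run with infinitely many errors thus needs violation differences that grow at least linearly with the number of errors. By Theorem 1, linear growth can be enough.

For an integer $c\ge1$, let $a^c$ have entries $\min(a_k,c)$, and let $A^c=\{a^c:a\in A\}$. The *$c$-capped learner* is the truncated Perceptron with $a^c$ in place of $a$, in both the consistency check and the update. Non-negative weights that are consistent with $a^c$ are consistent with $a$, so this learner overlooks no error.

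**Theorem 4** *The following conditions are equivalent:*

- *(a) $c\ge s_n-K$;*
- *(b) $A^c$ is consistent for every consistent $A$ that is $K$-bounded below;*
- *(c) the $c$-capped learner converges on every such $A$.*

*For $c=s_n-K$, its worst-case number of errors $T$ on these sets satisfies*

$$\frac{P_n}{K+1}\le T\le4nP_n^3.\tag{8}$$

*The truncated Perceptron, capped or not, needs at least $P_n/(K+1)$ errors to reach weights consistent with the Sylvester tableau, in any order of presentation.*

Both theorems are proved in Appendix A.4. For $K=1$, the least safe caps for $n=1,\dots,5$ are $1,2,6,42,1806$. With five constraints and five losers, learning $S$ takes at least 1,631,721 errors. With six of each, it takes more than $5\cdot10^{12}$.

## 4 Extension to arbitrary learners and to signed weights

This section shows that no reweighing rule avoids an exponential cost, and that without non-negativity the cost is unbounded.

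### 4.1 Arbitrary learners

An *HG learner* holds a vector $\theta\ge0$. After each error it may replace $\theta$ with any non-negative vector, computed from $n$, $K$ and the EWCs on which it has erred. It has no other access to the candidate sets.

**Theorem 5** *Let $n\ge3$ and*

$$d=\left\lfloor\tfrac13\log_2(KP_{n-2})\right\rfloor\ \ge\ \left\lfloor\tfrac1{24}\,2^n\log_2(K+1)\right\rfloor.\tag{9}$$

- *(a) For every deterministic HG learner, there is a finite consistent tableau with winner $K\mathbf 1$ on which it can be made to err $d$ times. Every loser presented is optimal under the learner's current weights. For a randomized learner, the same holds with $d/2$ errors in expectation.*
- *(b) Some deterministic HG learner makes at most*

$$1.52\,n\log_2P_n\ \le\ 1.52\,n\,2^n\log_2(K+1)\tag{10}$$

*errors on every consistent training set that is $K$-bounded below.*

The proofs are in Appendices A.5 and A.6. The lower bound places the Sylvester losers on the first $n-2$ constraints. The last two constraints then behave as if the winner violated them $KP_{n-2}$ times. This leaves room for a binary search of exponential length for the ratio of their weights.

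### 4.2 Signed weights

The upper bounds above rely on the fact that extra violations never help a loser. Negative weights destroy this property.

**Theorem 6** *Let $n=4$ and $K=1$, and allow the learner and the target arbitrary real weights. For every deterministic learner and every $T$, there is a finite training set, 1-bounded below and consistent with some real weight vector, on which the learner can be made to err $T$ times.*

The proof is in Appendix A.7.

## 5 Conclusions

The upper bound on violation differences cannot simply be removed from Magri's convergence theorem (Theorem 1). It can be removed for a learner that caps the differences, and the least cap that always works is $s_n-K$ (Theorem 4). The resulting error bound mentions neither radius nor margin, but it is doubly exponential. Memory reduces the cost to a single exponential, which no HG learner can avoid (Theorem 5).

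In Magri's analysis, non-negativity costs some margin. When losers are unbounded, it is also the reason a uniform error bound exists (Theorem 6). The factor $O(n)$ between (9) and (10) remains open, as does the exact exponent in (8).

## A Appendices

### A.1 Proof of Theorem 1

At $\theta=0$ all candidates tie. Present the loser [taaa]. Its EWC is $(1,0,2)$, which becomes the new weight vector.

For $t\ge1$, let $p$ be the least power of 3 with $p\ge t$. We maintain the following invariant, which holds at $t=1$: after $t$ errors, FAITH has weight $t$, and the markedness weights are $p-t$ and $3p-t$ in some order.

The winner then has penalty $4p-2t>t$, and every loser has penalty at least $t$. So any loser with penalty $t$ is optimal and causes an error.

- If $t<p$, present the empty string. Its penalty is $t$. Both markedness weights drop by one, which preserves the invariant.
- If $t=p$, the markedness weights are $0$ and $2t$. Present $8t$ copies of the segment whose constraint has weight zero. This loser has penalty $t$. The markedness weights become $8t-1=9p-(t+1)$ and $2t-1=3p-(t+1)$. The invariant holds with $3p$ in place of $p$.

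Truncation is never triggered, so the run is the same for both versions of (1). ∎

### A.2 Packings

Let $A$ be $K$-bounded below, and set $B=\{a+K\mathbf 1:a\in A\}\subseteq\mathbb N^n$. A *packing* consists of vectors $b^1,\dots,b^m\in B$ and reals $x_1,\dots,x_m>0$ with $\sum_ix_ib^i\le\mathbf 1$. Its *size* is $m$ and its *value* is $\sum_ix_i$.

**Lemma 1** *If $A$ is consistent, every packing has value below $1/K$. Conversely, suppose that every packing of size at most $n$ has value below $1/K$. Then for the value $\tau$ of one such packing, there is a vector $y\ge0$ with*

$$\|y\|_1=\tau,\qquad\langle y,a\rangle\ge1-K\tau>0\quad\text{for all }a\in A.\tag{11}$$

*In particular, $A$ is consistent.*

*Proof.* A consistent $\theta\ge0$ is non-zero and satisfies $\langle\theta,b\rangle>K\|\theta\|_1$ on $B$. Any packing therefore gives
$$\|\theta\|_1\ge\sum_ix_i\langle\theta,b^i\rangle>K\|\theta\|_1\sum_ix_i,$$
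which proves the first claim.

For the converse, Dickson's (1913) lemma provides a finite $B_0\subseteq B$ such that every member of $B$ is componentwise at least some member of $B_0$. The hypothesis implies $0\notin B$. Hence the linear program
$$\max\Big\{\sum_{b\in B_0}x_b\ :\ x\ge0,\ \sum_{b\in B_0}x_bb\le\mathbf 1\Big\}$$
is bounded. An optimal vertex has at most $n$ non-zero coordinates, so the optimum $\tau$ is below $1/K$.

Duality gives $y\ge0$ with $\|y\|_1=\tau$ and $\langle y,b\rangle\ge1$ on $B_0$, hence on $B$. Subtracting $\langle y,K\mathbf 1\rangle=K\tau$ yields (11). ∎

The next lemma is a packing form of the sharp Hensley lemma (Averkov, Krümpelmann, and Nill 2015 for $K=1$; Ambro 2016, section 4, in general). Its proof combines the product-sum inequalities of Averkov (2012) with a comparison in the style of Soundararajan (2005).

**Lemma 2** *Suppose that every packing drawn from $b^1,\dots,b^m\in\mathbb N^n$ has value below $1/K$. Then any packing $x_1,\dots,x_m$ of these vectors has value at most $\sum_{i\le m}1/s_i$.*

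*Proof.* Order the vectors so that $x_1\ge\dots\ge x_m$. We first show that

$$x_1\cdots x_j\le1-K\sum_{i\le j}x_i\qquad(1\le j\le m).\tag{12}$$

Consider the linear forms $L_i(u)=u_i-Kx_i\sum_{l\le j}u_l$ on $\mathbb R^j$, for $i\le j$. Their determinant is the right-hand side of (12), which is positive. If (12) fails, the symmetric convex set $\{u:|L_i(u)|<x_i\text{ for all }i\le j\}$ has volume greater than $2^j$. By Minkowski's convex body theorem, it contains a non-zero $u\in\mathbb Z^j$.

Changing sign if necessary, assume $q=\sum_iu_i\ge0$. If $q=0$, then $|u_i|<x_i<1$ for all $i$, which forces $u=0$. So $q\ge1$ and
$$0\le(Kq-1)x_i<u_i<(Kq+1)x_i.$$
Each coordinate of $\sum_{i\le j}u_ib^i$ is then an integer below $Kq+1$, hence at most $Kq$. The coefficients $u_i/(Kq)$ thus form a packing of value $1/K$. This contradiction proves (12).

Now suppose the lemma fails. Let $j$ be the least index with $\sum_{i\le j}x_i>\sum_{i\le j}1/s_i$. By minimality, the sums $D_h=\sum_{h<i\le j}(1/s_i-x_i)$ are negative for $0\le h<j$. The inequality $\ln r\le r-1$ and summation by parts give
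$$\sum_{i\le j}\ln\frac1{s_ix_i}\le\sum_{i\le j}\frac{1/s_i-x_i}{x_i}=\frac{D_0}{x_1}+\sum_{h=1}^{j-1}\Big(\frac1{x_{h+1}}-\frac1{x_h}\Big)D_h<0.$$
Together with (4), this yields
$$x_1\cdots x_j>\frac1{P_j}=1-K\sum_{i\le j}\frac1{s_i}>1-K\sum_{i\le j}x_i,$$
which contradicts (12). ∎

The largest packing value of $B$ is also the log canonical threshold of the monomial ideal with exponent set $B$. Howald (2001) observed the Sylvester pattern in that setting.

### A.3 Proof of Theorem 2

Take $\tau$ and $y$ from Lemma 1. Lemma 2 and (4) give $K\tau\le1-1/P_n$. So $\theta=P_ny$ satisfies $\langle\theta,a\rangle\ge1$ on $A$ and $\|\theta\|_1\le W$.

For the Sylvester tableau, the weights $\theta_i=P_n/s_i$ sum to $W$. They give $\langle\theta,a\rangle=P_n-KW=1$ for each $a\in S$, so $S$ is consistent.

Conversely, suppose $\theta\ge0$ and $\langle\theta,a\rangle\ge1$ on $S$. Then

$$s_i\theta_i\ge1+K\|\theta\|_1\quad\text{for all }i.\tag{13}$$

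Divide by $s_i$, sum over $i$, and apply (4). The result is $K\|\theta\|_1\ge(1+K\|\theta\|_1)(1-1/P_n)$, that is, $1+K\|\theta\|_1\ge P_n$. Hence $w(S)=W$. ∎

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The argument adapts that of Novikoff (1962). Let an error on $a$ turn $\theta$ into $\theta'$. For each $k$,
$$\theta'_k\ge\theta_k+a_k,\qquad(\theta'_k)^2\le\theta_k^2+2\theta_ka_k+2a_k^2.$$
Both inequalities are clear for an untruncated coordinate. For a truncated one, they follow from $0\le\theta_k'\le\theta_k<-a_k$. Since $\langle\theta,a\rangle\le0$, the squared norm of the weights grows by at most $2\|a\|_2^2$.

Now let $\theta$ be the weights after errors on $a^1,\dots,a^T$, and put $N=\|\theta\|_2$. Then
$$\theta\ge\sum_ta^t,\qquad N^2\le2\sum_t\|a^t\|_2^2.$$
Theorem 2 gives $v\ge0$ with $\|v\|_1\le W$ and $\langle v,a^t\rangle\ge1$ for all $t$. Hence $T\le\langle v,\theta\rangle\le WN$.

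The negative entries of the $a^t$ have absolute values summing to at most $nKT$, and squares summing to at most $nK^2T$. Because $\theta\ge\sum_ta^t$, the positive entries sum to at most $\|\theta\|_1+nKT$. Each positive entry is at most $g$. Therefore
$$N^2\le2nK^2T+2g(\sqrt n\,N+nKT)\le2nKW(K+2g)\,N,$$
where the last step uses $T\le WN$ and $\sqrt n\le nKW$. Dividing by $N$ and using $T\le WN$ once more gives (7). ∎

*Proof of Theorem 4.* **(a) implies (b).** Suppose that $A$ is consistent and $A^c$ is not. By Lemma 1, some packing for $A^c$ has size at most $n$ and value at least $1/K$. Choose one of least size $m$, ordered so that $x_1\ge\dots\ge x_m$.

By minimality, Lemma 2 applies to its first $m-1$ vectors. With (4), we obtain
$$x_m\ge\frac1K-\sum_{i<m}\frac1{s_i}=\frac1{s_m-1}\ge\frac1{s_n-1}.$$
Every entry of every $b^i$ is therefore at most $1/x_i\le s_n-1<c+K$. So the cap changed none of these vectors, and the packing is also a packing for $A$. This contradicts Lemma 1.

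**(b) implies (c).** Apply Theorem 3 to $A^c$ with $g=c$.

**(c) implies (a).** Suppose $c+K\le s_n-1$. Give the $n$ losers of $S^c$ the coefficients
$$\frac1{s_1},\ \dots,\ \frac1{s_{n-1}},\ \frac1{s_n-1}.$$
These form a packing, whose value is $1/K$ by (4). Thus $S^c$ is inconsistent. Presenting $S$ cyclically makes the capped learner fail its check in every cycle.

**The bounds (8).** For $c=s_n-K$, we have $K+2c\le2P_n$ and $KW^2\le P_n^2$. So (7) gives the upper bound.

For the lower bound, note that the learner's weights are non-negative integers. If they are consistent with $S$, they satisfy (13), and Appendix A.3 gives $(K+1)\theta_1\ge P_n$. Each error raises $\theta_1$ by at most $s_1-K=1$. Reaching such weights therefore takes at least $P_n/(K+1)$ errors. With $c=s_n-K$ and cyclic presentation, the learner does reach them. ∎

### A.5 Proof of Theorem 5(a)

The estimate in (9) follows from (5). The construction uses slopes that decrease geometrically, a device familiar from the resisting oracles of Nemirovski and Yudin (1983).

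**The tableaux.** Put $Q=KP_{n-2}$, so that $8^d\le Q$. Fix signs $\sigma_1,\dots,\sigma_d\in\{\pm1\}$ and let $I_0=[0,1]$. Let $I_j$ be the last quarter of $I_{j-1}$ if $\sigma_j=1$, and its first quarter otherwise.

Write $h_j$ for the midpoint of $I_{j-1}$, and set
$$\gamma_j=h_j+\sigma_j4^{-j},\qquad\lambda_j=2^{3d-j}.$$
Thus $\gamma_j$ is the endpoint of $I_j$ that lies in the interior of $I_{j-1}$.

The winner has violation vector $K\mathbf 1$. The losers are

$$r_i=s_ie_i\quad(i\le n-2),\qquad z_j=(Q+\sigma_j\lambda_j)e_{n-1}+(Q-\sigma_j\lambda_j\gamma_j)e_n\quad(j\le d).\tag{14}$$

These vectors lie in $\mathbb N^n$, because $4^j\gamma_j$ is an integer, $4^j$ divides $\lambda_j$, and $\lambda_j\le Q$. Writing $\alpha=\theta_{n-1}$ and $\beta=\theta_n$, we have

$$\langle\theta,z_j\rangle=Q(\alpha+\beta)+\lambda_j\sigma_j(\alpha-\gamma_j\beta).\tag{15}$$

The learner is always shown the loser of least penalty. Ties go to the earliest loser in the order $r_1,\dots,r_{n-2},z_1,\dots,z_d$.

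**Consistency.** Take $\theta_i=1/s_i$ for $i\le n-2$. Take $\alpha,\beta>0$ with $\alpha+\beta=1/Q$ and with $\alpha/\beta$ in the interior of $I_d$. By (4), the winner has penalty 1, as does each $r_i$. By (15), each $z_j$ has penalty above 1. Scaling $\alpha$ and $\beta$ down slightly makes the winner the unique optimum.

**Forcing one error.** Say that $\theta\ge0$ *misses level $j$* if $\sigma_j(\alpha-h_j\beta)\le0$. In that case,
$$\Delta:=-\sigma_j(\alpha-\gamma_j\beta)\ge4^{-j}\beta\ge0.$$

For $i>j$, the point $\gamma_i$ lies in $I_j$, so $|\alpha-\gamma_i\beta|\le\Delta+4^{-j}\beta\le2\Delta$. Since $\lambda_i\le\lambda_j/2$, equation (15) gives $\langle\theta,z_i\rangle\ge\langle\theta,z_j\rangle$. The loser shown is therefore one of the $r_i$ or one of $z_1,\dots,z_j$. It depends only on $\theta$ and $\sigma_1,\dots,\sigma_j$.

Moreover, (15) and $\Delta\ge0$ give
$$\sum_{i\le n-2}\frac K{s_i}\langle\theta,r_i\rangle+\frac KQ\langle\theta,z_j\rangle\le K\|\theta\|_1.$$
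By (4), the left side is a weighted average of loser penalties. The right side is the winner's penalty. So the loser shown is an optimal candidate and causes an error.

**Counting errors.** For a deterministic learner, choose each $\sigma_j$ in turn so that its $j$th weight vector misses level $j$. Later signs do not affect the losers already shown. The learner thus makes $d$ errors on the resulting tableau.

For a randomized learner, draw the signs uniformly and expose them one at a time. Whenever the current weights miss the level just exposed, carry out the learner's next step, which is an error. The current weights and $h_j$ are independent of $\sigma_j$, so each level is missed with probability at least $1/2$. The expected number of errors is at least $d/2$, and the same holds for some fixed choice of signs. ∎

### A.6 Proof of Theorem 5(b)

We use the classical centre-of-gravity method; see Maass and Turán (1994) for cutting-plane methods as learners. Let $V_0=\{\theta\ge0:\|\theta\|_1\le1\}$. After errors on $a^1,\dots,a^t$, the learner holds the centroid of
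$$V_t=\{\theta\in V_0:\langle\theta,a^i\rangle\ge0\text{ for all }i\le t\}.$$

By Grünbaum's (1960) theorem, a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. An error on $a$ puts the centroid in the half-space $\langle\theta,a\rangle\le0$, and $a\ne0$ by consistency. Hence
$$\operatorname{vol}V_t\le(1-1/e)^t\operatorname{vol}V_0.$$

Take $v\ge0$ from Theorem 2, with $\|v\|_1\le W$ and $\langle v,a\rangle\ge1$ on $A$. For any $\delta\in V_0$, the vector $\theta=(Kv+\delta)/P_n$ lies in $V_0$, because $KW+1=P_n$. By (2), it also satisfies
$$\langle\theta,a\rangle\ge\frac{K-K\|\delta\|_1}{P_n}\ge0\quad\text{for all }a\in A.$$
Thus every $V_t$ contains a translate of $V_0/P_n$, and $(1-1/e)^t\ge P_n^{-n}$. Since $1/\log_2\frac e{e-1}<1.52$, this inequality and (5) give (10). ∎

### A.7 Proof of Theorem 6

For positive integers $p$ and $q$, consider the EWCs
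$$f=(0,-1,-1,0),\quad f'=(-1,0,0,-1),\quad l=(q,0,p,0),\quad u=(0,p,0,q).$$
Since $pf+qf'+l+u=0$, every real weight vector errs on one of them.

Maintain an open interval, initially $(0,1)$. At each step, choose $p/q$ inside it and present one of the four EWCs on which the learner errs. After presenting $l$, keep the part of the interval above $p/q$. After presenting $u$, keep the part below.

After $T$ steps, choose $r$ in the remaining interval and consider the weights
$$\big(r,\ 1,\ -(1+\varepsilon),\ -r(1+\varepsilon)\big).$$
Their scalar products with $f$, $f'$, $l$ and $u$ are, respectively,
$$\varepsilon,\qquad r\varepsilon,\qquad qr-p(1+\varepsilon),\qquad p-qr(1+\varepsilon).$$
For small $\varepsilon>0$, these are positive for all $T$ EWCs presented. ∎
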